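\documentclass[]{amsart}
\usepackage[margin=27truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\hh}{\widetilde{h}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title[Accelerated Smoothing without Summability Conditions]{Convergence of Continuous- and Discrete-Time Accelerated Smoothing Gradient Algorithms without Summability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
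\begin{abstract}
This paper studies Nesterov's accelerated gradient method and its continuous-time model when the objective function is replaced with a smooth approximation that changes during the run. Existing proofs of the convergence of the iterates require summable smoothing errors, which excludes the parameter sequence $\mu_k\propto1/k$ that attains the rate $\OO(1/k)$. It is shown that no such condition is needed for approximations definable in an o-minimal structure, including the square-root, Huber, and log-sum-exp approximations. For every definable family of smooth convex functions, bounded iterates with definable stepsizes $s_k$ and momentum $1-a/k+o(1/k)$, $a>3/2$, converge to a point, and the optimality gap of the current function is $o(1/(k^2s_k))$. The constant $3/2$ in the theorem cannot be lowered. The flow has the corresponding properties for damping $a/t$ with $a>3$ and can lose the rate at $a=3$. The proofs use Lyapunov functions that measure the velocity in a frame attached to the John ellipsoid of a moving sublevel set.
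\end{abstract}
\maketitle

\section{Introduction}
Many non-differentiable convex functions can be approximated within $\OO(\mu)$ by a function with an $\OO(1/\mu)$-Lipschitz gradient. The accelerated gradient method \cite{Ne83}, applied to such an approximation, finds an $\varepsilon$-optimal solution in $\OO(1/\varepsilon)$ steps \cite{Ne05}. If the accuracy is not fixed beforehand, the smoothing parameter is decreased during the run, and $\mu_k\propto1/k$ gives the rate $\OO(1/k)$ for the objective value \cite{Tr17}.

The usual analysis treats the change of the objective function as an error to be accumulated. Toyoda, Nishioka, and Tanaka \cite{To23} developed this analysis in parallel for the non-accelerated flow and method. Without strong convexity, their bounds contain $\int\mu\,\dd t$ and $\sum\mu_ks_k$, respectively, and concern only the objective value. They showed that the two rates agree once time and stepsize are matched, and pointed out that the accelerated rates need a similarly careful comparison. For the accelerated flow with damping $a/t$, $a>3$, Qu and Bian \cite{Qu22} proved the rate $o(t^{-2})$ and the convergence of the trajectory under the condition
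\begin{equation}\label{eq:summable}
\int^{+\infty}t\mu(t)\,\dd t<+\infty .
\end{equation}
The recent analysis \cite{Ad26} uses the same condition. In discrete time, Wu and Bian \cite{Wu23} proved the convergence of the iterates for $\mu_k$ of order $1/(k\log^\sigma k)$, $1/2<\sigma\le1$, with the weaker rate $o(\log^\sigma k/k)$. The choices $\mu(t)\propto t^{-2}$ and $\mu_k\propto1/k$, and all slower ones, lie outside these results. Example~\ref{ex:wild} shows that the standard axioms of smoothing do not imply convergence for $\mu(t)=t^{-2}$.

For a fixed objective function and momentum $1-a/k+o(1/k)$, the standard variants of the method have convergent iterates for $a>3$ \cite{Ch15} and $a=3$ \cite{Ja25,Bo25}. The general rate estimates are $o(k^{-2})$ for $a>3$ \cite{At16} and $\OO(k^{-2a/3})$ for $a<3$ \cite{At19}. For a varying objective function, convergence without summability is known in special cases, such as steepest descent with the exponential penalty in linear programming \cite{Ba01} and inertial systems with Tikhonov regularization (see \cite{Ti26} for a recent result). The Kurdyka--\L ojasiewicz inequality has recently been used to prove the convergence of non-accelerated variable smoothing methods \cite{Xu26,Ta26}.

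This paper replaces summability with definability in an o-minimal structure, a property shared by all the smooth approximations in \cite{To23}. Its contributions are the following.
\begin{enumerate}
\item For every definable family of smooth convex functions and every $a>3/2$, bounded iterates of the accelerated method converge, and the optimality gap of the current function is $o(1/(k^2s_k))$ (Theorem~\ref{th:disc}). No bound on the variation of the family is assumed. In particular, $\mu_k=\mu_0/k$ gives convergent iterates together with the rate $\OO(1/k)$ (Corollary~\ref{co:main}).
\item For the accelerated flow with $a>3$, the convergence of the trajectory and the rate $o(t^{-2})$ for the current function hold without condition \eqref{eq:summable} (Theorem~\ref{th:cont}).
\item Neither threshold can be lowered in these theorems (Section~\ref{se:ex}). In contrast to the agreement found in \cite{To23}, the accelerated method keeps its rate at a damping for which the corresponding flow loses it.
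\end{enumerate}

Several ingredients come from earlier work. Definable moving sets have an integrable speed \cite{Da17}; moving comparison points were used in \cite{Ba01}; the last step of each main proof adapts the arguments of \cite{Ch15,At16}; and the additional dissipation of Nesterov's method over its flow was identified in \cite{Sh22}. The main new ingredient is the affine frame of Lemmas~\ref{le:frame} and \ref{le:levels}.

\section{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\B$ is the closed unit ball, and $\nabla$ is the gradient in the space variable. A function is $L$-smooth if its gradient is $L$-Lipschitz.
\item For a closed proper convex function $R$, $\prox_R(y)$ is the minimizer of $R+\frac12\|\cdot-y\|^2$. The function $\iota_K$ is $0$ on $K$ and $+\infty$ elsewhere.
\item The symbols $\OO$ and $o$ refer to $t\to+\infty$ or $k\to+\infty$. The constant $C$ may change from line to line. Estimates in the proofs are asserted for sufficiently large $t$ or $k$.
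\end{itemize}

\section{Problem Formulation}
The class of smooth approximations is that of \cite{To23}.
\begin{definition}\label{de:smooth}
Let $h:\R^n\to\R$ be convex. A $C^1$ function $\hh:\R^n\times(0,\mu_0]\to\R$ is a Lipschitz continuous smooth approximation of $h$ with parameters $(\alpha,\beta)$ if each $\hh(\cdot,\mu)$ is convex and $(\alpha/\mu)$-smooth, and
\[
\hh(x,\mu)\le h(x)\le\hh(x,\mu)+\beta\mu,\qquad-\beta\le\partial_\mu\hh(x,\mu)\le0 .
\]
\end{definition}
\begin{definition}
An o-minimal structure is a collection of subsets of the spaces $\R^m$ that contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and whose subsets of $\R$ are finite unions of points and intervals. One such structure is fixed throughout. Its sets, and the functions whose graphs belong to it, are called definable.
\end{definition}
\begin{example}
The structure generated by the exponential function is o-minimal \cite{Wi96}. The square-root, Huber, and log-sum-exp approximations are definable in it as functions of $(x,\mu)$. So are their sums and compositions with affine maps, and the functions $\mu_0t^{-\gamma}$. Moreau envelopes of definable functions are also definable.
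\end{example}

Two standard facts are used \cite{Dr98,Dr96}.
\begin{enumerate}
\item[(F1)] Sets and functions described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
\item[(F2)] The domain of a definable real function of one variable splits into finitely many points and open intervals on which the function is $C^2$ and monotone. In a definable family of functions, the number of pieces is bounded.
\end{enumerate}
A nonnegative definable function of $t$ is called \emph{negligible} if it is integrable near $+\infty$. The letter $\omega$ denotes a negligible function that may change from line to line. By (F2), $\omega$ is eventually non-increasing, so $t\omega(t)\to0$ and $\sum_k\omega(k)<+\infty$. For a bounded definable curve $z$,
\begin{equation}\label{eq:curve}
\|\dot z(t)\|+\|z(t+1)-z(t)\|+t\|\ddot z(t)\|\le\omega(t).
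\end{equation}
The first two terms are negligible by (F2), and the third is handled by applying the same observation to $t\dot z$.

For a positive definable function $\ell$, the limit of $-t\dot\ell/\ell$ exists in $[-\infty,+\infty]$ and equals that of $-\log\ell/\log t$ by l'Hospital's rule. It is called the \emph{exponent} of $\ell$. If the exponent is a finite number $q$, then $\ell(t+1)/\ell(t)=1-q/t+o(1/t)$.

The problem of interest is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ F(x):=f(x)+h(x)
\end{equation}
under the following assumptions:
\begin{itemize}
\item $f$ is convex and $L$-smooth, and $h$ and $\hh$ are as in Definition~\ref{de:smooth}.
\item $\Ft(x,\mu):=f(x)+\hh(x,\mu)$ is definable.
\item The set of optimal solutions is nonempty and bounded. The optimal value is $F^*$.
\end{itemize}
The analysis is carried out for a general function $\Phi(x,t)$, and smoothing is the case $\Phi(x,t)=\Ft(x,\mu(t))$. The continuous-time system is the model of \cite{Su16,Qu22},
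\begin{equation}\label{eq:flow}
\ddot x(t)+\frac at\dot x(t)+\nabla\Phi(x(t),t)=0\qquad(t\ge t_0>0).
\end{equation}
The discrete-time system starts from arbitrary $x_0,x_1$ and is given for $k\ge1$ by
\begin{equation}\label{eq:method}
\begin{cases}
y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad\theta_k=1-a/k+o(1/k),\\
x_{k+1}=\prox_{s_{k+1}R}\bigl(y_k-s_{k+1}\nabla\Phi(y_k,k+1)\bigr),
\end{cases}
\end{equation}
where $s_k=s(k)>0$. The closed proper convex function $R$ allows constraints and is zero for Problem~\eqref{eq:prob}. Nesterov's original momentum has $a=3$.

\section{Main Results: Convergence Analysis}
A sublevel set that becomes narrower can feed energy into an oscillation across it. The analysis therefore measures the velocity relative to an affine motion that follows this set. The energy supply is then governed by the contraction rates of the axes of the set, and these rates can be compared with the damping.

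\subsection{Moving Frames}
Let $g(x,t)$ be a definable function such that $g(\cdot,t)$ is closed and convex with minimum value $0$. For every $M$, the sets $\{x:g(x,t)\le M\}$ are assumed to lie in a ball independent of $t$. Let $x^\circ(t)$ be a definable minimizer. For an affine map $Z(x)=Ax+b$, the change of $g$ under the velocity $-Z/t$ is measured in one of two settings.
\begin{enumerate}
\item[(C)] The function $g$ is real-valued and $C^1$, and it is bounded on $\B$ uniformly in $t$. Put
\[
\lambda=2,\qquad\D_Zg(x,t)=t\,\partial_tg(x,t)-\langle\nabla g(x,t),Z(x)\rangle .
\]
\item[(D)] The value $+\infty$ is allowed, and $\eta>0$ is given. With $\bar g(z,t)=\min_{z'}\{g(z',t)+\|z-z'\|^2/(4\eta)\}$, put
\[
\lambda=\tfrac12,\qquad\D_Zg(x,t)=t\bigl[\bar g(x-Z(x)/t,\,t+1)-g(x,t)\bigr].
\]
\end{enumerate}

\begin{lemma}\label{le:frame}
Let $e$ be a bounded definable function with $e(t)\ge t^{-2}$. Put $q_e=-t\dot e/e$ in (C) and $q_e=t(1-e(t+1)/e(t))$ in (D). There is a definable family $Z(x,t)=A(t)x+b(t)$ with bounded coefficients and $\limsup\|A(t)\|\le\lambda$ such that, whenever $g(x,t)\le e(t)$,
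\begin{equation}\label{eq:frame}
\|Z(x,t)\|\le t\omega(t),\qquad\D_Zg(x,t)\le-q_e(t)g(x,t)+t\omega(t)e(t).
\end{equation}
\end{lemma}
\begin{proof}
The compact convex set $S_t=\{x:g(x,t)\le e(t)\}$ eventually has a constant dimension $m$. John's theorem \cite{Jo48}, applied in its affine hull, gives a point $c$ and a matrix $B=[\ell_1u_1,\dots,\ell_mu_m]$, with $\ell_i>0$ and orthonormal $u_i$, such that
\[
c+B\B\subset S_t\subset c+nB\B .
\]
By (F1), $c$, $\ell_i$, and $u_i$ can be chosen as bounded definable functions of $t$. Write $x=c+Bw$ and $G(w,t)=g(c+Bw,t)/e(t)$. The set $W_t=\{w:G(w,t)\le1\}$ satisfies $\B\subset W_t\subset n\B$.

In (C), let $\omega_0(t)$ be the maximum of $|\partial_tG|/(1+\|\nabla G\|)$ on $W_t$, and let $w(t)$ be a definable maximizer. The chain rule gives
\[
\omega_0(t)\le\Bigl|\frac{\dd}{\dd t}G(w(t),t)\Bigr|+\|\dot w(t)\|,
\]
so $\omega_0$ is negligible by \eqref{eq:curve}. For $w\in W_t$ and $w'\in\B$, convexity gives $\langle\nabla G(w,t),w'-w\rangle\le1$. Hence $\|\nabla G\|\le1+\langle\nabla G,w\rangle$ and $\partial_tG\le\omega_0(2+\langle\nabla G,w\rangle)$ on $W_t$. In the original variables, this is
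\begin{equation}\label{eq:frameC}
\partial_tg-\Bigl\langle\nabla g,\ \xi_0+\sum_{i=1}^mw_i\xi_i\Bigr\rangle\le\frac{\dot e}{e}g+2\omega_0e,
\qquad\xi_0=-\dot c,\quad\xi_i=\omega_0\ell_iu_i-\frac{\dd}{\dd t}(\ell_iu_i).
\end{equation}

In (D), put
\[
\omega_0(t)=t^{-2}+\sup_{w\in W_t}\ \inf_{w'\in W_{t+1}}\max\bigl\{\|w'-w\|,\ G(w',t+1)-G(w,t)\bigr\}.
\]
Choose a definable $w(t)\in W_t$ that attains at least half of the supremum. Testing the infimum with $w'=w(t+1)$ and using \eqref{eq:curve} shows that $\omega_0$ is negligible. Every $w\in W_t$ has a partner $w'$ for which the maximum is at most $\omega_0$. Since
\[
\frac{w}{1+\omega_0}=\frac1{1+\omega_0}w'+\frac{\omega_0}{1+\omega_0}\cdot\frac{w-w'}{\omega_0},
\qquad\frac{w-w'}{\omega_0}\in\B\subset W_{t+1},
\]
convexity gives $G(w/(1+\omega_0),t+1)\le G(w,t)+2\omega_0$. Equivalently,
\begin{equation}\label{eq:frameD}
g\Bigl(x-\xi_0-\sum_{i=1}^mw_i\xi_i,\ t+1\Bigr)\le\frac{e(t+1)}{e(t)}g(x,t)+2\omega_0e(t+1),
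\end{equation}
where now $\xi_0=c(t)-c(t+1)$ and $\xi_i=(\ell_iu_i)(t)-(\ell_iu_i)(t+1)/(1+\omega_0)$.

In both settings, all the $\|\xi_i\|$ are negligible. Let $\lambda_i\in[0,+\infty]$ be the exponent of $\ell_i$. If it is finite, then $t\xi_i/\ell_i=\lambda_iu_i+o(1)$, because $\omega_0$ and $\dot u_i$ are $o(1/t)$. Define
\[
Z(x,t)=t\xi_0+t\sum_{i:\,\lambda_i\le\lambda}\frac{\langle u_i,x-c\rangle}{\ell_i}\,\xi_i .
\]
Its linear part is $\sum_{\lambda_i\le\lambda}\lambda_iu_iu_i^\top+o(1)$, so $\limsup\|A\|\le\lambda$. On $S_t$ the fractions equal $w_i$, and $|w_i|\le n$. This gives the first inequality of \eqref{eq:frame}, and evaluation at $x^\circ(t)$ shows that $b$ is bounded.

It remains to consider the axes omitted from $Z$. In (C), shrinking $\B$ toward $x^\circ(t)$ and using convexity shows that $S_t$ contains a ball of radius $e(t)/C$. Thus $\ell_i\ge t^{-2}/C$, no axis is omitted, and \eqref{eq:frameC} gives the claim.

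In (D), choose a rational $\nu>1/2$ smaller than every omitted $\lambda_i$. For these axes, $t^\nu\ell_iu_i$ is bounded and definable, so its derivative is $o(1/t)$. It follows that $\|\xi_i\|=\OO(t^{-1-\nu})$. The squared distance between $x-Z/t$ and the point in \eqref{eq:frameD} is therefore at most $Ct^{-2-2\nu}\le Ct^{-2\nu}e(t)$. Since $t^{-2\nu}$ is negligible, the claim follows from \eqref{eq:frameD} and the definition of $\bar g$.
\end{proof}

The energy of a trajectory need not be definable, so a version that is uniform in the level is also required.

\begin{lemma}\label{le:levels}
Let $q\ge0$ and $\varepsilon>0$ be rational with $q+\varepsilon\le2$. Let $r=q+2\varepsilon$ and $M,\delta>0$. For all large $t$ and every number $e\in[t^{-q-\varepsilon},Mt^{-q}]$, there is an affine map $Z(x)=Ax+b$ with $\|A\|\le\lambda+3\varepsilon$ and $\|Z(x^\circ(t))\|\le1$ such that
\[
\D_Zg(x,t)\le-rg(x,t)+\delta e\qquad\text{whenever }g(x,t)\le e.
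\]
The coefficients can be chosen bounded and such that, for fixed $e$, they are $C^1$ and monotone in $t$ on each of a number of pieces bounded independently of $e$.
\end{lemma}
\begin{proof}
The existence of $Z$ is a first-order condition on $(t,e)$. If it fails for arbitrarily large $t$, then it fails for all large $t$ along a definable curve $e(t)$. This curve has an exponent $q'\in[q,q+\varepsilon]$. Lemma~\ref{le:frame} provides $Z$ with $\D_Zg\le-q'g+o(e)$, uniformly on $\{g\le e\}$. Put $\kappa=r-q'\in[\varepsilon,2\varepsilon]$ and
\[
Z'=Z+\kappa\,(x-x^\circ(t))\quad\text{in (C)},\qquad
Z'=Z+\kappa\,(x-Z/t-x^\circ(t+1))\quad\text{in (D)}.
\]
In (C), convexity gives $\langle\nabla g,x-x^\circ\rangle\ge g$. In (D),
\[
x-Z'/t=(1-\kappa/t)(x-Z/t)+(\kappa/t)\,x^\circ(t+1),
\]
and the convex function $\bar g(\cdot,t+1)$ vanishes at $x^\circ(t+1)$. In either case, $\D_{Z'}g\le-rg+o(e)$ on $\{g\le e\}$. The linear part of $Z'$ has norm at most $\lambda+2\varepsilon+o(1)$, and $Z'(x^\circ(t))\to0$. This contradicts the choice of $e(t)$. The last assertion follows from (F1) and (F2).
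\end{proof}

The next lemma takes the place of Opial's lemma.

\begin{lemma}\label{le:anchor}
Let $x$ be a bounded curve or sequence with set of cluster points $\Omega$. Suppose that every finite union $U$ of closed balls with $\Omega\subset\operatorname{int}U$ contains a point $z$ for which $\|x-z\|$ converges. Then $x$ converges.
\end{lemma}
\begin{proof}
Take balls of radius $\varepsilon$ centered in $\Omega$. The point $z$ is within $\varepsilon$ of a cluster point, so $\lim\|x-z\|\le\varepsilon$. Hence $\Omega$ has diameter at most $2\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\subsection{Continuous-Time System}
\begin{theorem}\label{th:cont}
Let $\Phi$ be definable, $C^1$, convex in $x$, and bounded on every ball uniformly in $t$. If $a>3$, every bounded solution of \eqref{eq:flow} on $[t_0,+\infty)$ converges. Moreover, for every closed ball $K$ containing the solution,
\[
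\Phi(x(t),t)-\min_K\Phi(\cdot,t)=o(t^{-2}),\qquad\|\dot x(t)\|=o(t^{-1}).
\]
\end{theorem}
\begin{proof}
Let $g(\cdot,t)$ be $\Phi(\cdot,t)+\dist(\cdot,K)^2$ minus its minimum value. Convexity and local boundedness give $\Phi(x,t)\ge-C(1+\|x\|)$, so $g$ is in setting (C) for large $t$. The curve $x$ solves \eqref{eq:flow} with $g$ in place of $\Phi$, and both estimates follow if
\[
E(t):=g(x(t),t)+\tfrac12\|\dot x(t)\|^2=o(t^{-2}).
\]
For a family $Z(x,t)=A(t)x+b(t)$, consider the Lyapunov function
\[
V(t)=g(x(t),t)+\tfrac12\|v(t)\|^2,\qquad v(t)=\dot x(t)+Z(x(t),t)/t .
\]
Equation \eqref{eq:flow} gives $\dot v=-\nabla g+(A-aI)v/t+\rho$, and hence
\begin{equation}\label{eq:Vdot}
\dot V=\frac1t\D_Zg+\frac1t\langle v,(A-aI)v\rangle+\langle v,\rho\rangle,
\qquad\rho=\frac{\partial_tZ}{t}+\frac{((a-1)I-A)Z}{t^2}.
\end{equation}

\emph{Step 1: $E=\OO(t^{-2})$.}
The gradient of $\Phi$ is uniformly bounded on $K$. Integration of \eqref{eq:flow} gives $\dot x(t')=(t/t')^a\dot x(t)+\OO(1)$ for $t\le t'\le t+1$. A second integration shows that $\dot x$ is bounded, so $E=\OO(1)$.

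Fix $\varepsilon$, the reciprocal of a positive integer, with $a>1+\lambda+4\varepsilon$. It suffices to show that $E=\OO(t^{-q})$ implies $E=\OO(t^{-q-\varepsilon})$ for $q=0,\varepsilon,\dots,2-\varepsilon$. For $r=q+2\varepsilon$,
\begin{equation}\label{eq:margin}
2(a-\lambda-3\varepsilon)>r .
\end{equation}
Choose $\delta\in(0,1/4)$ with $2^{-r}+4\delta<2^{-q-\varepsilon}$, and $M$ with $2E(\tau)+\tau^{-q}\le M(2\tau)^{-q}$ for all large $\tau$. For a constant $N\ge4$ and $\tau$ large depending on $N$, the level
\begin{equation}\label{eq:level}
e=2E(\tau)+N\tau^{-q-\varepsilon}
\end{equation}
is admissible in Lemma~\ref{le:levels} for all $t\in[\tau-1,2\tau]$. Use the corresponding maps $Z$. The constants $C$ in this step do not depend on $N$ or $\tau$, and $1/\tau\le\sqrt{e/N}$.

As long as $E\le e$, one has $\|v\|\le C\sqrt e$ and $|V-E|\le C\sqrt e/\tau$. On each of the boundedly many pieces of $[\tau,2\tau]$ given by Lemma~\ref{le:levels}, \eqref{eq:Vdot} and \eqref{eq:margin} give
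\[
\dot V\le-\frac rtV+\frac{\delta e}{t}+C\sqrt e\,\|\rho\|,\qquad\int\|\rho\|\,\dd t\le\frac C\tau .
\]
Multiply by $t^r$, integrate over each piece, and replace $V$ with $E$ at its ends. If $N$ is fixed large enough, the result is
\begin{equation}\label{eq:window}
E(t)\le(\tau/t)^rE(\tau)+\delta e+C\sqrt e/\tau\le(\tau/t)^rE(\tau)+2\delta e<e .
\end{equation}
By continuity, \eqref{eq:window} holds on all of $[\tau,2\tau]$. In particular,
\begin{equation}\label{eq:dyadic}
E(2\tau)\le(2^{-r}+4\delta)E(\tau)+N\tau^{-q-\varepsilon}.
\end{equation}
Thus $\tau^{q+\varepsilon}E(\tau)$ stays bounded under repeated doubling of $\tau$, and \eqref{eq:window} covers the intermediate times.

\emph{Step 2: integrability of the kinetic energy.}
Apply Lemma~\ref{le:frame} with $e(t)=Nt^{-2}$, where $N\ge1$ is now chosen so that $E\le e$. Along the solution, $\D_Zg\le-2g+\omega/t$ and $\|v-\dot x\|\le\omega$, so $\|v\|\le C/t$. The coefficients of $Z$ are bounded and definable, so $t\|\rho\|\le\omega$ by \eqref{eq:curve} and \eqref{eq:frame}. Then \eqref{eq:Vdot} gives
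\[
\frac{\dd}{\dd t}(t^2V)\le-(a-1-\|A\|)\,t\|v\|^2+\omega\le-\frac{a-3}{2}\,t\|v\|^2+\omega .
\]
Hence $t^2V$ converges and $t\|v\|^2$ is integrable. Since $\|v-\dot x\|\le\omega$, it follows that $t^2E$ converges and $t\|\dot x\|^2$ is integrable.

\emph{Step 3: moving comparison points.}
Let $z$ be a bounded definable curve with $\Gamma(t):=g(x(t),t)-g(z(t),t)\ge0$ for large $t$. Put $p=x-z$ and $H=t\langle p,\dot p\rangle+\frac{a-1}2\|p\|^2$. By \eqref{eq:flow} and convexity,
\[
\dot H=t\|\dot p\|^2-t\langle p,\nabla g(x,t)\rangle-\langle p,t\ddot z+a\dot z\rangle\le-t\Gamma+2t\|\dot x\|^2+\omega .
\]
The function $H$ is bounded by Step 1. By Step 2, it converges and $t\Gamma$ is integrable.

The choice $z=x^\circ$ shows that $tE$ is integrable, so the limit of $t^2E$ is $0$. Consequently, $t\dot p\to0$ and $\|p\|$ converges for every admissible $z$. Given $U$ as in Lemma~\ref{le:anchor}, let $z(t)$ be a definable minimizer of $g(\cdot,t)$ on $U$. This curve is admissible because $x(t)\in U$ eventually, and it has a limit in $U$. Lemma~\ref{le:anchor} completes the proof.
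\end{proof}

\subsection{Discrete-Time System}
A gradient or proximal step dissipates enough energy to absorb the motion of all axes with exponent greater than $1/2$. This lowers the threshold on $a$ and removes the need for a bound on $\Phi$.

\begin{theorem}\label{th:disc}
Let $\Phi$, $R$, and $s$ be definable, and let $\Phi(\cdot,t)$ be convex and $(\chi/s(t))$-smooth, where either $\chi<1$, or $\chi=1$ and $R=0$. If $a>3/2$, every bounded sequence generated by \eqref{eq:method} converges. Moreover, for every closed ball $K$ containing the sequence,
\begin{equation}\label{eq:rates}
\Phi(x_k,k)+R(x_k)-\min_K\bigl(\Phi(\cdot,k)+R\bigr)=o\Bigl(\frac1{k^2s_k}\Bigr),\qquad\|x_k-x_{k-1}\|=o\Bigl(\frac1k\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Put $\phi=s\Phi$ and $P=\phi+sR$. The point $x_{k+1}$ minimizes the $1$-strongly convex function obtained from $P(\cdot,k+1)+\frac12\|\cdot-y_k\|^2$ by linearizing $\phi$ at $y_k$. Since $\phi$ is convex and $\chi$-smooth, every $z$ satisfies
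\begin{equation}\label{eq:three}
P(x_{k+1},k+1)+\tfrac12\|x_{k+1}-z\|^2+\eta\|x_{k+1}-y_k\|^2\le P(z,k+1)+\tfrac12\|y_k-z\|^2
\end{equation}
with $\eta=(1-\chi)/2$.

If $\chi=1$ and $R=0$, a different $P$ is used. A convex $1$-smooth function $\phi$ has the form $\phi(z)=\min\{P+\frac12\|\cdot-z\|^2\}$, where $P=(\phi^*-\frac12\|\cdot\|^2)^*$ is closed, proper, and convex, and $\prox_P=I-\nabla\phi$ \cite[Theorem~18.15]{Ba17}. Here $*$ denotes convex conjugation in $x$. This $P$ is definable and satisfies \eqref{eq:three} with $\eta=1/2$. Furthermore, $\phi\le P$ and $\phi(z)\ge P(\prox_Pz)$. At time $k$, non-expansiveness gives $\|\prox_Pz-x_k\|\le\|z-y_{k-1}\|$. Hence the gap of $\phi$ at $x_k$ relative to $K$ is at most the gap of $P$ relative to a fixed larger ball, and $K$ is replaced with that ball.

In both cases, $\eta>0$. The value $\min_KP(\cdot,t)$ is finite at all large integers, and hence at all large $t$ by o-minimality. Therefore $g=P+\iota_K-\min_KP$ is in setting (D), and it satisfies \eqref{eq:three} in place of $P$. Apply that inequality at $z'$, use
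\[
\langle y_k-x_{k+1},z-z'\rangle\le\eta\|x_{k+1}-y_k\|^2+\|z-z'\|^2/(4\eta),
\]
and minimize over $z'$. This gives
\begin{equation}\label{eq:key}
g(x_{k+1},k+1)+\tfrac12\|x_{k+1}-z\|^2\le\bar g(z,k+1)+\tfrac12\|y_k-z\|^2\qquad(z\in\R^n).
\end{equation}
Put $d_k=x_k-x_{k-1}$ and $E_k=g(x_k,k)+\frac12\|d_k\|^2$. The estimates \eqref{eq:rates} follow if $E_k=o(k^{-2})$.

For affine maps $Z_k(x)=A_kx+b_k$ with bounded coefficients, consider the Lyapunov function
\[
V_k=g(x_k,k)+\tfrac12\|v_k\|^2,\qquad v_k=d_k+Z_{k-1}(x_{k-1})/(k-1).
\]
For $z=x_k-Z_k(x_k)/k$, one has $x_{k+1}-z=v_{k+1}$ and $y_k-z=Q_kv_k+\rho_k$, where
\[
Q_k=\theta_kI+\frac{A_k}{k},\qquad\rho_k=\frac{Z_k(x_{k-1})}{k}-\frac{Q_kZ_{k-1}(x_{k-1})}{k-1}.
\]
Thus \eqref{eq:key} and $Q_k=I+\OO(1/k)$ yield
\begin{gather}
V_{k+1}\le g(x_k,k)+\frac1k\D_{Z_k}g(x_k,k)+\tfrac12\|Q_kv_k+\rho_k\|^2,\label{eq:Vstep}\\
\|\rho_k\|\le\frac{\|(Z_k-Z_{k-1})(x_{k-1})\|}{k}+\frac{C\|Z_{k-1}(x_{k-1})\|}{k^2}.\label{eq:rho}
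\end{gather}

\emph{Step 1: $E_k=\OO(k^{-2})$.}
Taking $z=x^\circ(k+1)$ in \eqref{eq:key} gives $E_k=\OO(1)$. Suppose $E_k=\OO(k^{-q})$. Choose $\varepsilon,r,\delta,M$ and the level \eqref{eq:level} as in Step 1 of Theorem~\ref{th:cont}, now with $\lambda=1/2$ and an integer $\tau$. This is possible because $a>3/2=1+\lambda$.

Take $Z_j$, $\tau-1\le j\le2\tau$, from Lemma~\ref{le:levels}. The coefficients have uniformly bounded total variation, so $\sum_{j=\tau}^{2\tau}\|\rho_j\|\le C/\tau$ by \eqref{eq:rho}. Also $|\sqrt{V_j}-\sqrt{E_j}|\le C/\tau$, and \eqref{eq:margin} gives $\|Q_j\|^2\le1-r/j$. Let $k\le2\tau$ and suppose $E_j\le e$ for $\tau\le j<k$. For these $j$, \eqref{eq:Vstep} gives
\[
V_{j+1}\le\Bigl(1-\frac rj\Bigr)V_j+\frac{\delta e}{j}+C\sqrt e\,\|\rho_j\| .
\]
Since $\prod_{j=\tau}^{k-1}(1-r/j)\le(\tau/k)^r$ and $\sum_{j=\tau}^{k-1}1/j\le1$, a sufficiently large $N$ gives
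\[
E_k\le(\tau/k)^rE_\tau+\delta e+C\sqrt e/\tau\le(\tau/k)^rE_\tau+2\delta e<e .
\]
By induction, this holds for $\tau\le k\le2\tau$. The recursion \eqref{eq:dyadic} follows, and so does $E_k=\OO(k^{-q-\varepsilon})$. Finitely many repetitions reach the exponent $2$.

\emph{Step 2: summability of the kinetic energy.}
Apply Lemma~\ref{le:frame} with $e(t)=Nt^{-2}$, where $N\ge1$ and $E_k\le e(k)$, and put $Z_k=Z(\cdot,k)$. Since $q_e=2+\OO(1/t)$, \eqref{eq:curve}, \eqref{eq:frame}, and \eqref{eq:rho} give
\[
\D_{Z_k}g(x_k,k)\le-2g(x_k,k)+\omega(k)/k,\qquad\|v_k-d_k\|+k\|\rho_k\|\le\omega(k).
\]
In particular, $\|v_k\|\le C/k$. Because $a>3/2$ and $\limsup\|A_k\|\le1/2$, there is $c>0$ with $\|Q_k\|^2\le1-(2+2c)/k$. Multiply \eqref{eq:Vstep} by $(k+1)^2$ and use $(k+1)^2(1-2/k)\le k^2$ to obtain
\[
(k+1)^2V_{k+1}\le k^2V_k-ck\|v_k\|^2+\omega(k).
\]
Hence $k^2V_k$ converges and $\sum k\|v_k\|^2<+\infty$. The same conclusions follow for $k^2E_k$ and $\sum k\|d_k\|^2$.

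\emph{Step 3: moving comparison points.}
Let $z$ be a bounded definable curve, put $z_k=z(k)$, and suppose $\Gamma_k:=g(x_k,k)-g(z_k,k)\ge0$ for large $k$. Put $p_k=x_k-z_k$ and $\Delta_k=\|p_k\|^2-\|p_{k-1}\|^2$. Then
\[
y_k-z_{k+1}=p_k+\theta_k(p_k-p_{k-1})+\zeta_k,\qquad\zeta_k=\theta_k(z_k-z_{k-1})-(z_{k+1}-z_k),
\]
and $\sum k\|\zeta_k\|<+\infty$ by \eqref{eq:curve}. Apply \eqref{eq:key} at $z_{k+1}$, and use $\bar g\le g$ and the identity
\[
\|p_k+\theta_k(p_k-p_{k-1})\|^2=\|p_k\|^2+\theta_k\Delta_k+\theta_k(1+\theta_k)\|p_k-p_{k-1}\|^2 .
\]
Writing $k\theta_k=k-1-c_k$, with $c_k\to a-1>0$, gives
\begin{equation}\label{eq:anchor}
2k\Gamma_{k+1}+k\Delta_{k+1}\le(k-1-c_k)\Delta_k+\pi_k,\qquad\pi_k=2k\|p_k-p_{k-1}\|^2+Ck\|\zeta_k\| .
\end{equation}
The sequence $\pi_k$ is summable by Step 2 and \eqref{eq:curve}. Dropping $\Gamma_{k+1}$, taking positive parts, and summing gives $\sum\max\{\Delta_k,0\}<+\infty$. Hence $\|p_k\|$ converges and $\sum|\Delta_k|<+\infty$. Since $k\Delta_{k+1}$ is bounded by Step 1, summing \eqref{eq:anchor} now gives $\sum k\Gamma_k<+\infty$.

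The choice $z=x^\circ$ shows that $\sum kE_k<+\infty$, so the limit of $k^2E_k$ is $0$. Finally, given $U$ as in Lemma~\ref{le:anchor}, let $z(t)$ be a definable minimizer of $g(\cdot,t)$ on $U$. Then $\Gamma_k\ge0$ eventually, and $\|x_k-\lim z\|$ converges. Lemma~\ref{le:anchor} shows that $x_k$ converges.
\end{proof}

\begin{remark}
Theorem~\ref{th:disc} does not require $\Phi(\cdot,t)$ to have a limit, so it also covers growing penalty terms. For a fixed definable objective function, a fixed stepsize, and bounded iterates, it extends the rate $o(k^{-2})$ of \cite{At16} from $a>3$ to $a>3/2$, a range that includes Nesterov's original method.
\end{remark}

\section{Comparison of Continuous- and Discrete-Time Smoothing Algorithms}
\subsection{Smoothing Parameter Design}
For Problem~\eqref{eq:prob}, boundedness is automatic. The asymptotic error bounds contain only the current smoothing parameter and no accumulated smoothing error.

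\begin{corollary}\label{co:main}
For Problem~\eqref{eq:prob}, let $\Phi(x,t)=\Ft(x,\mu(t))$, where $\mu$ is definable, $C^1$, non-increasing, and tends to $0$.
\begin{enumerate}
\item If $a>3$, every solution of \eqref{eq:flow} converges to an optimal solution, and
\[
F(x(t))-F^*\le\beta\mu(t)+o(t^{-2}).
\]
\item Let $R=0$, $\mu_k=\mu(k)$, and $s_k=1/(L+\alpha/\mu_k)$. If $a>3/2$ and $k^2\mu_k\to+\infty$, every sequence generated by \eqref{eq:method} converges to an optimal solution, and
\[
F(x_k)-F^*\le\beta\mu_k+o\bigl(1/(k^2\mu_k)\bigr).
\]
In particular, $\mu_k=\mu_0/k$ gives $\limsup k(F(x_k)-F^*)\le\beta\mu_0$ for all initial points.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $\Ft(x,\mu)+\beta\mu$ is non-decreasing in $\mu$ and is at least $F(x)$. Along \eqref{eq:flow}, $\Ft+\beta\mu+\frac12\|\dot x\|^2$ is therefore non-increasing.

In the discrete case, the exponent $\gamma$ of $\mu$ is at most $2$. For large $k$,
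\[
\theta_k^2s_k/s_{k+1}\le\theta_k^2\mu_k/\mu_{k+1}=1-(2a-\gamma+o(1))/k\le1 .
\]
Inequality \eqref{eq:three}, with $P=s\Phi$, $\eta=0$, and $z=x_k$, then shows that $\Ft(x_k,\mu_k)+\beta\mu_k+\|d_k\|^2/(2s_k)$ is eventually non-increasing.

A finite convex function with a nonempty bounded set of minimizers has bounded sublevel sets. Both trajectories are thus bounded. Apply Theorems~\ref{th:cont} and \ref{th:disc} with a ball $K$ that also contains an optimal solution, and use
\[
F(x)-F^*\le\beta\mu+\Ft(x,\mu)-\min_K\Ft(\cdot,\mu).\qedhere
\]
\end{proof}

Without momentum, the schedule need not be definable. The following proposition extends the convergence of the state variable, proved in \cite{To23} for strongly convex problems, to Problem~\eqref{eq:prob}.

\begin{proposition}
For Problem~\eqref{eq:prob}, let $\mu(t)\searrow0$ be any $C^1$ function, and let $\mu_k\searrow0$ be any sequence for which $s_k=1/(L+\alpha/\mu_k)$ is not summable. Then the solutions of $\dot x=-\nabla\Ft(x,\mu(t))$ and of $x_{k+1}=x_k-s_k\nabla\Ft(x_k,\mu_k)$ converge to optimal solutions.
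\end{proposition}
\begin{proof}
The objective values converge to $F^*$ by \cite[Corollaries~1 and 2]{To23}. Hence the trajectories are bounded and their cluster points are optimal. Given $U$ as in Lemma~\ref{le:anchor}, let $z(\mu)$ be a definable minimizer of $\Ft(\cdot,\mu)$ on $U$. By (F2), $z$ is $C^1$ and has finite length on some interval $(0,\mu')$. Once the trajectory stays in $U$, convexity and \eqref{eq:three} give, respectively,
\[
\frac{\dd}{\dd t}\|x-z(\mu)\|\le\|z'(\mu)\|\,|\dot\mu|\quad\text{a.e.},\qquad\|x_{k+1}-z(\mu_k)\|\le\|x_k-z(\mu_k)\| .
\]
Since the parameter is monotone, the total increase of the distance to $z$ is finite. The distance to $z(0+)\in U$ therefore converges, and Lemma~\ref{le:anchor} applies.
\end{proof}

\subsection{Relationship between Timeline and Damping}
The following formal matching only serves to interpret the two thresholds. One accelerated step corresponds to a time increment $\sqrt{s_k}$. For $s_k\propto\mu_k\propto k^{-\gamma}$ with $\gamma<2$, this gives $t_k\propto k^{1-\gamma/2}$. Since $x_k-x_{k-1}\approx\sqrt{s_k}\,\dot x(t_k)$, a damping constant $a_{\mathrm c}$ in \eqref{eq:flow} corresponds to the momentum constant
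\[
a_{\mathrm d}=\frac\gamma2+\Bigl(1-\frac\gamma2\Bigr)a_{\mathrm c}
\]
in \eqref{eq:method}. The flow thus suggests the condition $a_{\mathrm d}>3-\gamma$, whereas Theorem~\ref{th:disc} holds for $a_{\mathrm d}>3/2$. For $\gamma=1$, the method with $a_{\mathrm d}=2$ is covered by Theorem~\ref{th:disc}. The corresponding flow has $\mu(t)\propto t^{-2}$ and $a_{\mathrm c}=3$, and it loses the rate in the next example.

\section{Analytical Examples}\label{se:ex}
\begin{example}[The continuous-time threshold]
Let $F(x)=|x|$ with the Huber approximation, which equals $x^2/(2\mu)$ for $|x|\le\mu$. Take $\mu(t)=t^{-2}$ and $a=3$. The function $x(t)=t^{-2}\sin(t^2/2)$ satisfies $|x|\le\mu$ and $\ddot x+(3/t)\dot x+t^2x=0$, so it solves \eqref{eq:flow}. Its gap is $\frac12t^{-2}\sin^2(t^2/2)$, which is not $o(t^{-2})$.
\end{example}

\begin{example}[The discrete-time threshold]
Let $1/2<a<3/2$, and choose a rational $\nu$ with $1<\nu<\min\{2a,4-2a\}$. Take $\Phi(x,t)=\frac12t^{-\nu}x^2$, $R=0$, $s=1$, and $\theta_k=k/(k+a)$. Since $2a>\nu$, inequality \eqref{eq:three} with $P=\Phi$, $\eta=0$, and $z=x_k$ shows that $x_k^2+k^\nu d_k^2$ is eventually non-increasing. All solutions are therefore bounded.

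For two linearly independent solutions $x$ and $x'$, the determinant $W_k=x'_kd_k-x_kd'_k$ satisfies $W_{k+1}=(1-(k+1)^{-\nu})\theta_kW_k$. Hence $|W_k|$ is of exact order $k^{-a}$. If both solutions satisfied \eqref{eq:rates}, even with $\OO$ in place of $o$, then $W_k=\OO(k^{\nu/2-2})$. This contradicts $\nu<4-2a$.
\end{example}

\begin{example}[The role of definability]\label{ex:wild}
Let $f=0$ and $h(x)=\max\{|x|-2,0\}$. Let $\psi_\mu(x)$ equal $0$ for $x\le0$, $x^2/(2\mu)$ for $0\le x\le\mu$, and $x-\mu/2$ for $x\ge\mu$. For $0<\mu\le1$, put $c=\mu\sin(\log\mu)$ and
\[
\hh(x,\mu)=cx+(1-c)\psi_\mu(x-2)+(1+c)\psi_\mu(-x-2)-4\mu .
\]
This function is convex and $(2/\mu)$-smooth in $x$, and it tends to $h$ as $\mu\to0$. The total coefficient of $c$ has absolute value at most $5/2$, and $|\dd c/\dd\mu|\le\sqrt2$, so $-9\le\partial_\mu\hh\le0$. Thus Definition~\ref{de:smooth} holds with parameters $(2,9)$.

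For $\mu(t)=t^{-2}$ and $|x|\le2$, equation \eqref{eq:flow} becomes $x''+(a-1)x'=\sin2\sigma$ in the variable $\sigma=\log t$. It has a non-constant periodic solution of amplitude at most $1/4$. This solution is bounded and does not converge, whatever the value of $a$.
\end{example}

\section{Concluding Remarks}
This paper showed that a definable variation of a convex objective function preserves both the asymptotic accelerated rate and the convergence of bounded trajectories. For smoothing, this removes the summability condition and covers $\mu_k\propto1/k$. The thresholds $3$ and $3/2$ both have the form $1+\lambda$, where $\lambda$ is the largest contraction exponent that the moving frame has to follow.

The results are finite-dimensional and asymptotic, and they give no problem-independent bound on when the rates set in. The first two examples of Section~\ref{se:ex} establish sharpness for the rate estimates only. The case $a=3/2$ of Theorem~\ref{th:disc}, and the smallest damping that guarantees convergence to a point, are not settled here.

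\begin{thebibliography}{99}
\bibitem{Ne83} Y.~Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol.~27, pp.~372--376, 1983.
\bibitem{Ne05} Y.~Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol.~103, pp.~127--152, 2005.
\bibitem{Tr17} Q.~Tran-Dinh, ``Adaptive smoothing algorithms for nonsmooth composite convex minimization,'' \emph{Comput. Optim. Appl.}, vol.~66, pp.~425--451, 2017.
\bibitem{To23} M.~Toyoda, A.~Nishioka, and M.~Tanaka, ``Convergence rate analysis of continuous- and discrete-time smoothing gradient algorithms,'' arXiv:2312.04192, 2023.
\bibitem{Qu22} X.~Qu and W.~Bian, ``Fast inertial dynamic algorithm with smoothing method for nonsmooth convex optimization,'' \emph{Comput. Optim. Appl.}, vol.~83, pp.~287--317, 2022.
\bibitem{Ad26} S.~Adly, J.~J. Maul\'en, and E.~Vilches, ``Penalty-based smoothing and accelerated inertial dynamics for convex supremum optimization,'' arXiv:2601.15208, 2026.
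\bibitem{Wu23} F.~Wu and W.~Bian, ``Smoothing accelerated proximal gradient method with fast convergence rate for nonsmooth convex optimization beyond differentiability,'' \emph{J. Optim. Theory Appl.}, vol.~197, pp.~539--572, 2023.
\bibitem{Ch15} A.~Chambolle and C.~Dossal, ``On the convergence of the iterates of the `fast iterative shrinkage/thresholding algorithm','' \emph{J. Optim. Theory Appl.}, vol.~166, pp.~968--982, 2015.
\bibitem{Ja25} U.~Jang and E.~K. Ryu, ``Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof,'' arXiv preprint, 2025.
\bibitem{Bo25} R.~I. Bo\c{t}, J.~Fadili, and D.-K. Nguyen, ``The iterates of Nesterov's accelerated algorithm converge in the critical regimes,'' arXiv preprint, 2025.
\bibitem{At16} H.~Attouch and J.~Peypouquet, ``The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$,'' \emph{SIAM J. Optim.}, vol.~26, pp.~1824--1834, 2016.
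\bibitem{At19} H.~Attouch, Z.~Chbani, and H.~Riahi, ``Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~25, Art.~2, 2019.
\bibitem{Ba01} J.-B. Baillon and R.~Cominetti, ``A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming,'' \emph{J. Funct. Anal.}, vol.~187, pp.~263--273, 2001.
\bibitem{Ti26} ``Strong convergence without an eventual ball condition: Inertial Tikhonov dynamics and a proximal-gradient algorithm,'' arXiv:2612.10930, 2026.
\bibitem{Xu26} J.~Xu, G.~Li, and T.~K. Pong, ``Kurdyka--\L ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: Bundle, quadratic penalty, and moving balls approximation methods,'' arXiv:2610.26263, 2026.
\bibitem{Ta26} M.~Tao, ``Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L ojasiewicz framework,'' arXiv:2609.28306, 2026.
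\bibitem{Da17} A.~Daniilidis and D.~Drusvyatskiy, ``Sweeping by a tame process,'' \emph{Ann. Inst. Fourier}, vol.~67, 2017, arXiv:1412.8581.
\bibitem{Sh22} B.~Shi, S.~S. Du, M.~I. Jordan, and W.~J. Su, ``Understanding the acceleration phenomenon via high-resolution differential equations,'' \emph{Math. Program.}, vol.~195, pp.~79--148, 2022.
\bibitem{Wi96} A.~J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, pp.~1051--1094, 1996.
\bibitem{Dr98} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge, UK: Cambridge University Press, 1998.
\bibitem{Dr96} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, pp.~497--540, 1996.
\bibitem{Su16} W.~Su, S.~Boyd, and E.~J. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{J. Mach. Learn. Res.}, vol.~17, no.~153, pp.~1--43, 2016.
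\bibitem{Jo48} F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}. New York, NY, USA: Interscience, 1948, pp.~187--204.
\bibitem{Ba17} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Cham, Switzerland: Springer, 2017.
\end{thebibliography}
\end{document}
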